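# The Price of Full Affine Invariance for SQP Methods in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SQP iteration is invariant under linear transformations of both the variables and the constraints. We determine what it costs to keep both invariances in a globally convergent method. We consider deterministic methods with unlimited memory that use derivatives up to order $\nu\in\{2,3\}$. The problems form a model class in $\ell^2$ whose state equation is $C^\nu$, with uniformly bounded inverse Jacobian and second derivative. Either invariance alone permits global and quadratic convergence. Let $d_k$ be nondecreasing and unbounded with $d_{k+1}/d_k\to1$. A method with both invariances can keep its $k$-th evaluation point within $\exp(-d_k)$ of the solution, for every problem of the class and all large $k$, if and only if $\sum_k k^{-1}d_k^{-\log2/\log\nu}=\infty$. In particular, linear convergence is impossible. Consequences for termination criteria and for mesh independence are derived.

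**Keywords:** SQP methods, affine invariance, global convergence, lower bounds, mesh independence

**MSC (2020):** 49M15, 65J15, 90C55, 90C60

## 1 Introduction

Let $X$ and $Y$ be real Hilbert spaces, let $J:X\to\mathbb R$ and $e:X\to Y$ be smooth, and consider

$$\text{minimize } J(x)\quad\text{subject to}\quad e(x)=0. \tag{P}$$

For automorphisms $B_1$ of $X$ and $B_2$ of $Y$, an equivalent problem is

$$\text{minimize } J(B_1x)\quad\text{subject to}\quad B_2e(B_1x)=0. \tag{1.1}$$

The undamped SQP iteration produces corresponding iterates for (P) and (1.1). We call this property *full invariance*. Step size rules, convergence monitors and termination criteria usually involve a norm, and then part of the invariance is lost.

Affine invariant theories of Newton's method go back to Deuflhard and Heindl [8] and treat several invariance classes separately, see [6, 7]. For (P), Volkwein and Weiser [16] obtain a convergence theory, a monitor and a termination criterion that are invariant under $B_1$. The composite step method of Lubkoll, Schiela and Weiser [12] is designed for invariance under $B_2$. In [16, Remark 3.3] the restriction to $B_1$ is explained by the lack of a norm that is invariant under both transformations.

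That remark does not settle whether the restriction is necessary for algorithms. A method might dispense with norms, use higher derivatives, or build a norm from its own history. In finite dimensions the last idea indeed works (Proposition 2.3). We show that in Hilbert space no deterministic device of this kind gives even linear convergence of the evaluation points, and we characterize the attainable rates on a model class of uniformly regular problems. For $C^2$ problems the error $k^{-\log\log k}$ is attainable and $k^{-(\log\log k)^2}$ is not. For $C^3$ problems, which satisfy the standing assumption of [16], the error $\exp(-(\log k)^a)$ is attainable exactly for $a\le\log_23$.

The closest negative results known to us are the following. Dai, Jarre and Lieder [5] show that quadratic functions with singular or indefinite Hessian generally have no affine invariant descent direction. Their result concerns a single step. Arjevani and Shamir [1] prove lower bounds for *oblivious* first-order methods, whose coefficients are fixed in advance. We make no such assumption, but show that full invariance forces a method to be oblivious on a large family of problems.

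Our construction uses resisting oracles [14] and chains that reveal one coordinate at a time [4]. A general technique for asymptotic lower bounds in Hilbert space is given in [9]. The auxiliary variables in Lemma 6.1 follow Klee's extension trick [11] and Bennett's reversible computation [2]. The method attaining the bound is a form of classical continuation [3, 10, 13], and our contribution there is the schedule and its optimality.

Section 2 defines the problems and methods, and section 3 states the main results. The optimal method is analyzed in section 4. Sections 5 and 6 prove the lower bound. The last section treats termination criteria and finite-dimensional problems.

## 2 Problems and methods

Fix $\nu\in\{2,3\}$. Unless stated otherwise, $Y=\ell^2$ and $X=Y\times\mathbb R$, with $x=(y,u)$. Let $\mathcal F_\nu$ be the set of maps $f$ satisfying the following conditions of Newton–Mysovskikh type.

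**Assumption 1.** *The map $f:Y\to Y$ is of class $C^\nu$, every $f'(y)$ is invertible, and there are constants $\beta,M>0$, depending on $f$, such that*

$$\|f'(y)^{-1}\|\le\beta,\qquad\|f''(y)\|\le M\qquad\text{for all }y\in Y.$$

By the Hadamard–Lévy theorem [15], a $C^1$ map of a Banach space whose derivative has a uniformly bounded inverse is a diffeomorphism onto that space. Hence $f$ has a unique zero $y^*$, and

$$\|y-y^*\|\le\beta\|f(y)\|. \tag{2.1}$$

With $f$ we associate the problem

$$\text{minimize }\tfrac12u^2\quad\text{subject to}\quad f(y)=0. \tag{P$_f$}$$

The class $\mathcal P_\nu$ consists of these problems and all their transforms (1.1). It is deliberately small, since a lower bound for $\mathcal P_\nu$ holds for every larger class.

**Remark 2.1.** Problem $(\mathrm P_f)$ has the solution $x^*=(y^*,0)$ with multiplier zero. The linearized constraint is everywhere surjective, and the Hessian of the Lagrangian is everywhere coercive on its kernel. Thus the problems in $\mathcal P_3$ satisfy [16, Assumption 1]. ◊

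**Definition 2.2.** *A* method *assigns to each problem in $\mathcal P_\nu$ a sequence $x^0=0,x^1,x^2,\dots$, called its* run, *where $x^{k+1}$ is a function of $x^0,\dots,x^k$ and of the derivatives of orders $0,\dots,\nu$ of $J$ and $e$ at these points. The method is* fully invariant *if its run for* (1.1) *is always $(B_1^{-1}x^k)_k$.*

No continuity or computability is required. The run lists all evaluation points, including rejected trial points. Multipliers are internal variables of the method.

Let $F$ be the gradient of the Lagrangian $J(x)+\langle e(x),\lambda\rangle$ with respect to $z=(x,\lambda)$. The transformation (1.1) replaces $F(z)$ by $T^\star F(Tz)$, where $T=\operatorname{diag}(B_1,B_2^\star)$. Therefore every correction of the form

$$\nabla F(z)^{-1}F(\tilde z) \tag{2.2}$$

transforms like $z$.

The next proposition shows that $\mathcal P_\nu$ is an easy class when one invariance is given up. Part a) is the standard backtracking argument.

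**Proposition 2.3.**

a) *There is a method that is invariant under all $B_1$, and one that is invariant under all $B_2$, whose runs converge Q-quadratically for every problem in $\mathcal P_\nu$.*

b) *If $Y=\mathbb R^m$, there is a fully invariant method with this property.*

*Proof.* Let $\Delta x$ be the primal part of the SQP step at $(x,0)$. For $(\mathrm P_f)$ and $u=0$ it equals $(-f'(y)^{-1}f(y),0)$. Hence, for any equivalent norm $\|\cdot\|_\circ$ on $Y$,

$$\|e(x+t\Delta x)-(1-t)e(x)\|_\circ\le Ct^2\|e(x)\|_\circ^2 .$$

Try $t=1,\frac12,\frac14,\dots$ until the residual norm has been reduced by the factor $1-t/2$. The test is passed as soon as $2Ct\|e(x)\|_\circ\le1$. So the accepted step sizes are bounded below and the residuals tend to zero. Eventually every first trial is accepted, and convergence is quadratic by (2.1).

The given norm of $Y$ yields invariance under $B_1$. The norm $\|r\|_\circ=\min\{\|\xi\|:e'(0)\xi=r\}$ yields invariance under $B_2$.

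For b), list the residuals in the order of their evaluation, and declare those outside the span of their predecessors to be orthonormal. This defines a fully invariant norm on the span of the residuals seen so far, and later evaluations only extend it. The run is therefore the run of the above method for a single norm on a subspace of $\mathbb R^m$, and all such norms are equivalent. □

## 3 The attainable rates

Throughout, $1\le d_1\le d_2\le\cdots$ is an unbounded sequence, and

$$\theta=\frac{\log2}{\log\nu},\qquad N(\alpha)=\min\{k\ge1:d_k\ge\alpha\}.$$

A method *attains* $(d_k)$ if, for every problem in $\mathcal P_\nu$,

$$\|x^k-x^*\|\le\exp(-d_k) \tag{3.1}$$

holds for all $k$ beyond some problem-dependent index.

**Theorem 3.1.** *Suppose that $d_{k+1}/d_k\to1$. A fully invariant method attaining $(d_k)$ exists if and only if*

$$\sum_{k\ge1}\frac1{k\,d_k^{\,\theta}}=\infty. \tag{3.2}$$

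Necessity holds in a more precise form. Let $b$ be the first unit vector of $Y$. For $g\in C^\nu(Y,Y)$ put

$$|g|=\|g(0)\|+\sum_{i=1}^\nu\sup_y\|g^{(i)}(y)\|,\qquad f_g(y)=y-b-g(y).$$

If $|g|\le1/4$, then $f_g\in\mathcal F_\nu$. The contraction principle shows that the zeros $y_g$ of these maps satisfy

$$\|y_g\|\le2,\qquad\|y_g-y_{\tilde g}\|\le3|g-\tilde g|. \tag{3.3}$$

These problems are nearly linear. A Newton step turns an error $\delta$ into at most $\delta^2/6$, so undamped SQP converges quadratically from the origin.

**Theorem 3.2.** *Let the series in* (3.2) *converge, and let $0<\varepsilon\le1/4$. For every fully invariant method at least one of the following holds.*

a) *There is a $g$ with $|g|\le\varepsilon$ such that the run for $f_g$ violates* (3.1) *infinitely often.*

b) *There is an $f\in\mathcal F_\nu$ whose run satisfies $\|x^k\|\to\infty$.*

**Remark 3.3.** The theorems concern deterministic methods and entire runs. They do not exclude a rapidly convergent subsequence in a scheme that restarts forever. They also use that $J''$ need not be coercive on all of $X$. If $J''(0)$ is coercive, then $\min\{\langle J''(0)\xi,\xi\rangle^{1/2}:e'(0)\xi=r\}$ is a fully invariant norm of $r$. ◊

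Both directions use the following form of (3.2).

**Lemma 3.4.** *The series in* (3.2) *converges if and only if $\sum_{\ell\ge1}2^{-\ell}\log N(\nu^\ell)$ converges.*

*Proof.* The number $\log N(\nu^\ell)$ differs by at most one from the sum of $1/k$ over all $k$ with $d_k<\nu^\ell$. For fixed $k$, the sum of $2^{-\ell}$ over all $\ell$ with $\nu^\ell>d_k$ lies between $d_k^{-\theta}$ and $2d_k^{-\theta}$. Now interchange the summations. □

## 4 An optimal fully invariant method

The following method repeatedly follows the Newton path by the explicit midpoint rule. The numbers of steps are prescribed, so no norm is ever evaluated.

**Algorithm 1.**

a) *Choose positive integers $m_1,m_2,\dots$, and put $z=0$ and $\ell=1$.*

b) *Set $r=F(z)/m_\ell$.*

c) *Repeat $m_\ell$ times: set $\bar z=z-\frac12\nabla F(z)^{-1}r$, and replace $z$ by $z-\nabla F(\bar z)^{-1}r$.*

d) *Increase $\ell$ by one and return to* b).

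We call one pass through b) and c) a *sweep*. The run consists of the primal parts of the points $z$ and $\bar z$. By (2.2) the method is fully invariant.

**Proposition 4.1.** *Let $\sum_\ell2^{-\ell}\log m_\ell=\infty$. For every problem in $\mathcal P_\nu$ there is a $c_0>0$ such that, for large $\ell$, all evaluation points of sweep $\ell$ lie within $\exp(-c_0\nu^\ell)$ of $x^*$.*

*Proof.* By invariance it suffices to treat $(\mathrm P_f)$. There $u$ and $\lambda$ remain zero, and the algorithm acts on $y$ with $f$ in place of $F$. The step $\Delta=-f'(\bar y)^{-1}r$ satisfies $\|\Delta\|\le\beta\|r\|$, and $\|\bar y-y\|\le\beta\|r\|/2$. Hence

$$\|f(y+\Delta)-f(y)+r\|=\Big\|\int_0^1\big(f'(y+t\Delta)-f'(\bar y)\big)\Delta\,dt\Big\|\le M\beta^2\|r\|^2. \tag{4.1}$$

Let $h_\ell$ be the value of $M\beta^2\|f(y)\|$ at the start of sweep $\ell$. Summing (4.1) over the sweep gives $h_{\ell+1}\le h_\ell^2/m_\ell$. Therefore

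$$2^{-\ell}\log h_\ell\le\tfrac12\log h_1-\sum_{j<\ell}2^{-j-1}\log m_j\to-\infty,$$

and $h_\ell\to0$. By (2.1), all points of sweep $\ell$ lie within $2h_\ell/(M\beta)$ of $y^*$.

If $\nu=3$, the late sweeps thus stay in a ball on which $f'''$ is bounded. There

$$f(y+\Delta)-f(y)=f'(y+\tfrac12\Delta)\Delta+O(\|r\|^3),$$

$$y+\tfrac12\Delta-\bar y=\tfrac12\big(f'(y)^{-1}-f'(\bar y)^{-1}\big)r=O(\|r\|^2),$$

so the left side of (4.1) is $O(\|r\|^3)$. For both values of $\nu$ we obtain $h_{\ell+1}\le Ch_\ell^\nu$ for large $\ell$. Together with $h_\ell\to0$ this proves the claim. □

*Proof of sufficiency in Theorem 3.1.* Put $H_k=1+\sum_{j\le k}j^{-1}d_j^{-\theta}$ and $D_k=d_kH_k^{1/\theta}$. Then $d_k=o(D_k)$ and $D_{k+1}/D_k\to1$. Since $H_k\to\infty$, the Abel–Dini theorem gives

$$\sum_kk^{-1}D_k^{-\theta}=\sum_k\frac{H_k-H_{k-1}}{H_k}=\infty .$$

Let $n_\ell=\min\{k\ge1:D_k\ge\nu^\ell\}$. Then $D_{n_\ell}/\nu^\ell\to1$ and $n_\ell-n_{\ell-1}\to\infty$. Choose

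$$m_\ell=\max\{1,\lfloor(n_\ell-n_{\ell-1})/2\rfloor\}.$$

From $n_\ell\le n_0+3(m_1+\dots+m_\ell)$ we get

$$\log n_\ell\le\log(n_0+3\ell)+\sum_{j\le\ell}\log m_j .$$

Lemma 3.4, applied to $(D_k)$, now shows that $\sum2^{-\ell}\log m_\ell=\infty$.

The indices $k$ of sweep $\ell$ satisfy $k\le2(m_1+\dots+m_\ell)\le n_\ell+O(1)$. Thus $d_k=o(\nu^\ell)$ during this sweep, and Proposition 4.1 yields (3.1). □

## 5 Invariance forces fixed coefficients

In this section and the next we fix a fully invariant method for which alternative a) of Theorem 3.2 fails.

We may assume that the method stays at $x^*$ once it has evaluated this point. Indeed, $x^*$ is recognized by the Kuhn–Tucker conditions, so the modification preserves full invariance. It does not change runs that avoid $x^*$.

The transformation $u\mapsto-u$ leaves $(\mathrm P_f)$ unchanged, so $u^k=0$ for all $k$. We therefore speak of the run $(y^k)$ of $f$. For every automorphism $B$ of $Y$,

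$$\text{the run of }B\circ f\circ B^{-1}\text{ is }(By^k). \tag{5.1}$$

We first make (3.1) uniform by an argument of Baire type. Call $g$ *finite* if $g=\pi\circ g\circ\pi$ for a projection $\pi$ onto finitely many coordinates.

**Lemma 5.1.** *There are a finite $g_0$, an integer $n\ge1$ and $\eta>0$ with the following properties.*

a) *$|g_0|+\eta\le\varepsilon$, and the points $y^0,\dots,y^{n-1}$ of the run of $f_{g_0}$ differ from $y_{g_0}$.*

b) *If $h$ is finite, $|h|\le\eta$, and $h$ vanishes near $y^0,\dots,y^{n-1}$, then the run of $f_{g_0+h}$ satisfies* (3.1) *for all $k\ge n$.*

*Proof.* Suppose that every triple satisfying a) violates b). Start with $(g_1,n_1,\eta_1)=(0,1,\varepsilon)$.

Given a triple $(g_i,n_i,\eta_i)$ satisfying a), apply the supposition to $(g_i,n_i,\eta_i/2)$. This gives a perturbation $h_i$ and an index $k_i\ge n_i$ at which the error for $g_{i+1}=g_i+h_i$ equals $\exp(-d_{k_i})+\mu_i$ with $\mu_i>0$. Put

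$$n_{i+1}=k_i+1,\qquad\eta_{i+1}=\min\{\eta_i/2,\mu_i/4\}.$$

The new triple satisfies a), because the method would have stayed at the solution had it reached it.

The $g_i$ converge in $|\cdot|$ to some $g$ with $|g|\le\varepsilon$ and $|g-g_{i+1}|\le\eta_{i+1}$. The derivatives of $g-g_{i+1}$ of orders $0,\dots,\nu$ vanish at the points $y^0,\dots,y^{k_i}$ of the run of $f_{g_{i+1}}$. So the run of $f_g$ begins with the same points. By (3.3) its error at index $k_i$ is at least $\exp(-d_{k_i})+\mu_i/4$. This holds for all $i$, which is alternative a) of Theorem 3.2, a contradiction. □

Fix $g_0,n,\eta$. Let $V\ni b$ be a finite-dimensional coordinate subspace containing all coordinates that $g_0$ involves, and write $Y=V\oplus W$ and $y=(v,w)$. Let $f_0$ be the restriction of $f_{g_0}$ to $V$, and let $v^*$ be its zero. An *extension* is a map in $\mathcal F_\nu$ of the form

$$f(v,w)=\big(f_0(v),\,w-p(v,w)\big).$$

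Let $y^j=(v^j,w^j)$ be its run and $p^j=p(y^j)$. An index $j$ is *new* if $j\ge n$ and $y^j\notin\{y^0,\dots,y^{j-1}\}$. The extension is *$k$-blind* if

- $p$ is constant near $y^j$ for each $j<k$,
- $p^j=0$ for $j<\min\{n,k\}$, and
- the vectors $p^j$ with new $j<k$ are linearly independent.

For example, $f_{g_0}$ is $n$-blind.

**Lemma 5.2.** *If $f$ is $k$-blind, then $w^k\in\operatorname{span}\{p^j:j<k\}$. If $\tilde f$ is $k$-blind as well, there is an automorphism $B$ of $W$ such that $\tilde p^j=Bp^j$ for $j<k$ and $\tilde y^j=(v^j,Bw^j)$ for $j\le k$.*

*Proof.* For an automorphism $B$ of $W$, let $f^B$ be the conjugate of $f$ by $I\oplus B$. By (5.1) its run is $(v^j,Bw^j)$. Near the $j$-th of these points, $j<k$, it equals $(f_0(v),w-Bp^j)$.

Let $B$ be the orthogonal reflection fixing exactly $\operatorname{span}\{p^j:j<k\}$. As long as the runs of $f$ and $f^B$ agree, the two maps supply the same data at all indices below $k$. By induction the runs agree up to index $k$. Thus $Bw^k=w^k$, which is the first claim.

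The second claim is trivial for $k=0$. Let $f$ and $\tilde f$ be $(k+1)$-blind, and let $B$ be as claimed for $k$. Then the index $k$ is new for both or for neither. If it is not new, then $\tilde p^k=Bp^k$ already holds.

If it is new, linear independence lets us change $B$ so that $Bp^k=\tilde p^k$, without changing it on $\operatorname{span}\{p^j:j<k\}$. By the first claim this does not affect $Bw^0,\dots,Bw^k$.

In both cases $f^B$ and $\tilde f$ have the same run up to index $k$ and coincide near these points. Their next points therefore agree. □

Consequently the points $v^i$, the set $\mathcal I$ of new indices, and the coefficients in

$$w^i=\sum_{j\in\mathcal I,\ j<i}a_{ij}\,p^j \tag{5.2}$$

are the same, up to index $k$, for all $k$-blind extensions. We put $a_{ij}=0$ for all other $j$. Note that $y^i=y^l$ if and only if $v^i=v^l$ and $a_{ij}=a_{lj}$ for all $j$.

The next lemma shows that linear independence can be arranged by an arbitrarily small perturbation.

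**Lemma 5.3.** *Let $1\le K\le\infty$, and suppose that $k$-blind extensions exist for all $k<K$. Split $W=S\oplus S^\perp$ into coordinate subspaces with $\dim S^\perp\ge K$. Let*

$$\hat f(v,s,t)=\big(f_0(v),\,s-\sigma(v,s),\,t\big)$$

*belong to $\mathcal F_\nu$, and let $s^i\in S$, $i<K$, be points such that*

- *$s^i=\sum_ja_{ij}\,\sigma(v^j,s^j)$,*
- *$\sigma$ is constant near $(v^i,s^i)$, with value zero if $i<n$, and*
- *$\|s^i\|\to\infty$ in case $K=\infty$.*

*Then for every $\delta>0$ there is a map $\tau:Y\to S^\perp$ with $|\tau|\le\delta$, vanishing near $y^0,\dots,y^{n-1}$, such that $f=\hat f-\tau$ is $k$-blind for all finite $k\le K$. Its run has the form $(v^i,s^i,t^i)$ for $i<K$. If $K$ and $\dim S$ are finite, then $\tau$ is finite.*

*Proof.* Reserve a coordinate $t_j$ of $S^\perp$ for each $j\in\mathcal I$ with $j<K$. All other components of $\tau$ and $t^i$ will be zero. Let $\pi_j$ be the projection onto $V$, $S$ and the coordinates $t_l$ with $l<j$. Fix a smooth function $\psi$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$.

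We define the components $\tau_j$ and candidate points $y^i=(v^i,s^i,t^i)$ by induction on $j$. Suppose that all $\pi_jy^i$ are known. Choose $\delta_j\in(0,1)$ less than half of every nonzero distance $\|\pi_jy^i-\pi_jy^j\|$. For $K=\infty$ this is possible because $\|s^i\|\to\infty$. Put

$$\tau_j(y)=\varepsilon_j\,\psi\big(\|\pi_jy-\pi_jy^j\|^2/\delta_j^2\big),\qquad t^i_j=\sum_la_{il}\,\tau_j(y^l),$$

where $\varepsilon_j>0$ is so small that $|\tau_j|\le2^{-j}\delta$. Since $\tau_j(y^l)$ depends only on $\pi_jy^l$, the definition is not circular. The function $\tau_j$ is constant near each $y^i$.

We claim that

$$\tau_j(y^j)=\varepsilon_j,\qquad\tau_j(y^i)=0\quad\text{for }i<j. \tag{5.3}$$

Assume this for the smaller indices in $\mathcal I$. Then the vectors

$$\hat p^l=\big(\sigma(v^l,s^l),(\tau_{j'}(y^l))_{j'<j}\big),\qquad l\in\mathcal I,\ l<j,$$

are linearly independent by triangularity. For $i\le j$ we have $\pi_jy^i=(v^i,\sum_la_{il}\hat p^l)$. Since $j$ is new, it follows that $\pi_jy^i\ne\pi_jy^j$ for $i<j$. This proves (5.3).

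By (5.3) each $t^i$ has finite support. The supports of the $\tau_j$ form a locally finite family, so $\tau$ is constant near each $y^i$, with value zero for $i<n$. The vectors $\tau(y^j)$, $j\in\mathcal I$, are linearly independent. After decreasing $\delta$ if necessary, the Neumann series gives $f\in\mathcal F_\nu$.

Finally, suppose that $i<K$, that $f$ is $i$-blind, and that its run begins with the candidates $y^0,\dots,y^{i-1}$. By (5.2) its next point is the candidate $y^i$. The properties just proved then show that $f$ is $(i+1)$-blind. Induction completes the proof. □

Taking $S=\{0\}$, we see inductively that $k$-blind extensions exist for every $k$. Thus $v^i$ and $a_{ij}$ are defined for all indices.

## 6 Construction of a divergent run

We apply the coefficients $a_{ij}$ to one chain of scalar equations at two different scalings. At rapidly decreasing scales the chain is nearly linear, so the method must solve each of its equations. At rapidly increasing scales the same behavior carries the run to infinity. The second chain has no zero in $\ell^2$, so we must first complete it to a map in $\mathcal F_\nu$ without changing what the method sees.

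### 6.1 Staircases and their completion

A *staircase* is a smooth nondecreasing function $q:\mathbb R\to\mathbb R$ with $q(t+1)=q(t)+1$ and $q=0$ on $[-\frac14,\frac14]$. It satisfies $|t-q(t)|\le\frac34$. A number $t$ is *flat* for $q$ if $q$ is constant and integer valued near $t$. Every number at distance less than $\frac14$ from $\mathbb Z$ is flat.

Fix a staircase $Q$ with $Q'\le4$, and a constant $c\ge2$ with $|Q^{(i)}|\le(c/2)^i$ for $i=1,2,3$. An *$N$-staircase* is a staircase with $|q^{(i)}|\le(cN)^i$ for $i=1,2,3$.

Any $N-1$ given numbers are flat for some $N$-staircase. To see this, divide $(\frac14,\frac34)$ into $N$ open intervals of equal length. One of them contains none of the fractional parts, and we place a rescaled copy of the rising part of $Q$ in its middle half.

**Lemma 6.1.** *For $\ell\ge1$ let $q_\ell$ be an $N_\ell$-staircase. Let $R_1\ge1$ and $R_{\ell+1}\ge2R_\ell$. There is a smooth map $\Phi$ of $\ell^2\times\ell^2$ into itself with the following properties, where $C$ is an absolute constant.*

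a) *$\Phi'$ is everywhere invertible, and $\|(\Phi')^{-1}\|\le C$.*

b) *$\Phi''$ is bounded on bounded sets, and $\|\Phi''\|\le C\sup_\ell R_{\ell+1}N_\ell^2/R_\ell^2$.*

c) *If $\bar s_\ell/R_\ell$ is flat for $q_\ell$ for every $\ell$, then $\Phi(s,s')=(s-\bar\sigma,s')$ near $(\bar s,0)$, where $\bar\sigma_1=0$ and $\bar\sigma_{\ell+1}=4R_{\ell+1}\,q_\ell(\bar s_\ell/R_\ell)$.*

*Proof.* Let $\Phi$ be the composition of the following six updates, each performed simultaneously for all $\ell\ge1$:

$$\begin{aligned}
&1.\quad s_\ell\leftarrow s_\ell+3R_\ell\,q_\ell(s_\ell/R_\ell),\\
&2.\quad s'_\ell\leftarrow s'_\ell+R_\ell\,Q\big(s_\ell/(4R_\ell)\big),\\
&3.\quad s_\ell\leftarrow s_\ell-3R_\ell\,Q(s'_\ell/R_\ell),\\
&4.\quad s'_\ell\leftarrow s'_\ell+(R_{\ell+1}-R_\ell)\,Q(s'_\ell/R_\ell),\\
&5.\quad s_{\ell+1}\leftarrow s_{\ell+1}-4R_{\ell+1}\,Q(s'_\ell/R_{\ell+1}),\\
&6.\quad s'_\ell\leftarrow s'_\ell-R_{\ell+1}\,Q\Big(\frac{s'_{\ell+1}}{4R_{\ell+2}}-\frac{s_{\ell+1}}{4R_{\ell+1}}\Big).
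\end{aligned}$$

Since $R_\ell\to\infty$, each update changes only finitely many coordinates on a given bounded set. Hence $\Phi$ is smooth, and its derivatives are bounded on bounded sets.

a) The derivatives of updates 1 and 4 are diagonal with entries at least one. Those of updates 2, 3 and 5 are block triangular, with identities on the diagonal and an off-diagonal block of norm at most $16$. The derivative of update 6 is block triangular with diagonal blocks $I$ and $I-E$ and an off-diagonal block of norm at most one. Here $\|E\|\le\sup_\ell R_{\ell+1}/R_{\ell+2}\le\frac12$. So all six inverses are bounded by absolute constants.

b) Put $\mu_\ell=N_\ell/R_\ell$. After update 4, the quantities $s_\ell/R_\ell$ and $s'_\ell/R_{\ell+1}$ depend only on the two inputs with index $\ell$. By the chain rule their first derivatives are $O(\mu_\ell)$ and their second derivatives are $O(\mu_\ell^2)$.

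The final values of $s_{\ell+1}/R_{\ell+1}$ and $s'_\ell/R_{\ell+1}$ are functions of these quantities for the indices $\ell$ and $\ell+1$, with first and second derivatives bounded by absolute constants. So the outputs $s_{\ell+1}$ and $s'_\ell$ have second derivatives $O(R_{\ell+1}(\mu_\ell^2+\mu_{\ell+1}^2))$. For the output $s_1$ the bound is $O(R_1\mu_1^2)$.

All these bounds are $O(\sup_\ell R_{\ell+1}\mu_\ell^2)$. Each output depends on at most four inputs, and each input affects at most four outputs. Summing squares gives the bound for the operator norm.

c) Write $\bar s_\ell/R_\ell=j_\ell+\kappa_\ell$, where $j_\ell=q_\ell(\bar s_\ell/R_\ell)\in\mathbb Z$ and $|\kappa_\ell|\le\frac34$. We follow the point $(\bar s,0)$ through the updates.

| Update | Argument of the staircase | New value |
|---|---|---|
| 1 | $j_\ell+\kappa_\ell$ | $s_\ell=R_\ell(4j_\ell+\kappa_\ell)$ |
| 2 | $j_\ell+\kappa_\ell/4$ | $s'_\ell=R_\ell j_\ell$ |
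| 3 | $j_\ell$ | $s_\ell=\bar s_\ell$ |
| 4 | $j_\ell$ | $s'_\ell=R_{\ell+1}j_\ell$ |
| 5 | $j_\ell$ | $s_{\ell+1}=\bar s_{\ell+1}-4R_{\ell+1}j_\ell$ |
| 6 | $j_\ell-\kappa_{\ell+1}/4$ | $s'_\ell=0$ |

Every argument is flat, and locally only finitely many coordinates change. Each update is therefore a translation near the point in question, and the total translation is $(-\bar\sigma,0)$. □

### 6.2 Proof of the lower bound

*Proof of Theorem 3.2.* We continue with the notation of section 5 and establish alternative b).

*Step 1: the start of the chain.* Apply Lemma 5.3 with $S=\{0\}$, $K=k+1$ and $\delta=\eta$. The resulting problem is covered by Lemma 5.1 b), so

$$\|v^k-v^*\|\le\exp(-d_k)\qquad\text{for }k\ge n.$$

Thus $v^k\to v^*$, while $v^i\ne v^*$ for $i<n$. Choose $0<\rho'<\rho''<\min_{i<n}\|v^i-v^*\|$ such that no distance $\|v^k-v^*\|$ lies in $[\rho',\rho'']$. Let $\chi:V\to\mathbb R$ be smooth, equal to $1$ for $\|v-v^*\|\le\rho'$ and to $0$ for $\|v-v^*\|\ge\rho''$. Then $\chi$ is constant near every $v^k$.

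We shall choose staircases $q_\ell$ and define

$$\xi_1^k=\sum_ja_{kj}\,\chi(v^j),\qquad\xi_{\ell+1}^k=4\sum_ja_{kj}\,q_\ell(\xi_\ell^j). \tag{6.1}$$

The whole sequence $(\xi^k_\ell)_k$ is determined before $q_\ell$ is chosen. By induction, $\xi_\ell^k=0$ for $k<n+\ell$.

For positive scales $\rho=(\rho_\ell)$ define the chain

$$\sigma_1^\rho(v,s)=\rho_1\chi(v),\qquad\sigma_{\ell+1}^\rho(v,s)=4\rho_{\ell+1}\,q_\ell(s_\ell/\rho_\ell). \tag{6.2}$$

Whatever the scales are, the finitely supported points $s^k=(\rho_\ell\xi_\ell^k)_\ell$ satisfy

$$s^k=\sum_ja_{kj}\,\sigma^\rho(v^j,s^j). \tag{6.3}$$

*Step 2: decreasing scales.* Choose $0<r_1\le\exp(-2)$ with $|r_1\chi|\le\eta/4$. Suppose that $r_1,\dots,r_\ell$ and $q_1,\dots,q_{\ell-1}$ have been chosen such that

- all numbers $\xi_l^k$ are flat for $q_l$ when $l<\ell$, and
- $|\sigma_l^r|\le2^{-l-1}\eta$ for $l\le\ell$.

Apply Lemma 5.3 to the first $\ell$ components of $\sigma^r$, with $S=\mathbb R^\ell$, $K=k+1$ and $\delta=\eta/2$. The resulting problem is again covered by Lemma 5.1 b). Staircases fix the integers and $\chi(v^*)=1$, so its solution has $s_\ell=4^{\ell-1}r_\ell$. Hence

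$$r_\ell\,|\xi_\ell^k-4^{\ell-1}|\le\exp(-d_k)\qquad\text{for all }k\ge n.$$

Put $\alpha_\ell=\log(1/r_\ell)$ and $N_\ell=\max\{n,N(2\alpha_\ell)\}$. Then

$$|\xi_\ell^k-4^{\ell-1}|\le r_\ell<\tfrac14\qquad\text{for }k\ge N_\ell. \tag{6.4}$$

These numbers, and $\xi_\ell^0=0$, are flat for every staircase. Choose an $N_\ell$-staircase $q_\ell$ for which the remaining $N_\ell-1$ numbers are flat too, and set

$$r_{\ell+1}=2^{-\ell-6}\,\eta\,\Big(\frac{r_\ell}{cN_\ell}\Big)^\nu. \tag{6.5}$$

Then $|\sigma_{\ell+1}^r|\le4\nu\,r_{\ell+1}(cN_\ell/r_\ell)^\nu\le2^{-\ell-2}\eta$, and the induction continues.

*Step 3: summability.* We claim that

$$\Lambda:=\sum_{\ell\ge1}2^{-\ell}\log N_\ell<\infty. \tag{6.6}$$

By (6.5),

$$\nu\alpha_\ell\le\alpha_{\ell+1}=\nu\alpha_\ell+\nu\log N_\ell+O(\ell),$$

and in particular $\alpha_\ell\ge2^\ell$. Let $i_\ell$ be the least integer with $\nu^{i_\ell}\ge2\alpha_\ell$. The $i_\ell$ are strictly increasing, and

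$$\alpha_\ell\ge2^{i_\ell}/4,\qquad\log N_\ell\le\log n+\log N(\nu^{i_\ell}).$$

Lemma 3.4 gives $\sum_\ell2^{-i_\ell}\log N_\ell<\infty$, and hence $\sum_\ell(\log N_\ell)/\alpha_\ell<\infty$. So the product of the ratios $\alpha_{\ell+1}/(\nu\alpha_\ell)$ converges. This means $\alpha_\ell=O(\nu^\ell)$, so $i_\ell\le\ell+O(1)$, and (6.6) follows.

*Step 4: increasing scales.* Define

$$\log R_\ell=2^\ell\Big(1+\Lambda+\sum_{l\ge\ell}2^{-l}\log N_l\Big).$$

Then

$$R_{\ell+1}N_\ell^2=R_\ell^2,\qquad\log\frac{R_{\ell+1}}{R_\ell}=\log R_\ell-2\log N_\ell\ge2^\ell .$$

Let $\Phi$ be given by Lemma 6.1. Identify a coordinate subspace $S\subset W$ of infinite codimension with $\ell^2\times\ell^2$, and let $b_1$ be the unit vector of the coordinate $s_1$. Put

$$\hat f(v,s,s',t)=\big(f_0(v),\ \Phi(s,s')-R_1\chi(v)\,b_1,\ t\big). \tag{6.7}$$

Its derivative is block triangular, and $\chi$ has bounded derivatives. So $\hat f\in\mathcal F_\nu$ by Lemma 6.1 a) and b).

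Let $s^k=(R_\ell\xi_\ell^k)_\ell$. By Lemma 6.1 c), the $S$-component of $\hat f$ equals $(s-\sigma^R(v^k,s^k),\,s')$ near $(v^k,s^k,0)$. By (6.4), $\|s^k\|\ge R_\ell/2$ for $k\ge N_\ell$, so $\|s^k\|\to\infty$.

In view of (6.3), Lemma 5.3 applies with $K=\infty$ and the points $(s^k,0)\in S$. It yields an $f\in\mathcal F_\nu$ whose run satisfies $\|y^k\|\ge\|s^k\|\to\infty$. □

Either alternative of Theorem 3.2 prevents the method from attaining $(d_k)$. This completes the proof of Theorem 3.1.

## 7 Consequences

### 7.1 Monitors and termination criteria

Consider undamped SQP started at $z=0$. A *stopping rule* decides after each step, from the data collected so far, whether to stop. It is fully invariant if its decisions are unchanged by (1.1). This covers termination criteria as well as monitors that report divergence.

**Corollary 7.1.** *Let $0<\varepsilon\le1/4$. There are $f_+=f_g$ with $|g|\le\varepsilon$ and $f_-\in\mathcal F_\nu$ such that SQP converges quadratically for $f_+$ and diverges to infinity for $f_-$, while every fully invariant stopping rule makes the same decisions on both.*

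*Proof.* Take $V=\mathbb R$, $f_0(v)=v-1$, $\chi=q_\ell=Q$ and $N_\ell=1$. Choose $r_1$ as in Step 2 and $r_{\ell+1}$ by (6.5), with $\eta=\varepsilon$. Let $g=\sigma^r$, and let $f_-$ be the map (6.7) with $R_\ell=2^{2^\ell}$.

Write $\rho=r$ for $f_+$ and $\rho=R$ for $f_-$. By induction, the iterate with index $k\ge1$ has $v=1$ and $s_\ell=4^{\ell-1}\rho_\ell$ for $\ell<k$, and all other coordinates vanish. Its residual has the single nonzero entry $-4^{k-1}\rho_k$ in the coordinate $s_k$. At every iterate, including the origin, the first derivative is $I$ and the higher derivatives vanish.

Thus conjugation by the automorphism that multiplies $s_\ell$ by $R_\ell/r_\ell$ for $\ell\le k$ turns the data of $f_+$ up to index $k$ into those of $f_-$. □

So a fully invariant monitor that accepts the first run also accepts the second. A fully invariant termination criterion that ends the first run also reports success on the second.

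### 7.2 Mesh dependence

By Proposition 2.3 b), the asymptotic obstruction disappears in each finite dimension. What remains is an initial phase of divergence whose length is proportional to the dimension.

**Corollary 7.2.** *Let the series in* (3.2) *converge, and let $0<\varepsilon\le1/4$ and $k_0\ge1$. There are constants $\beta,M$ and a sequence $\Gamma_k\to\infty$ with the following property for every $m\ge4$. Suppose that a fully invariant method for $Y=\mathbb R^m$ satisfies* (3.1) *for all $k\ge k_0$ on all $f_g$ with $|g|\le\varepsilon$. Then there is an $f$ with $\|f(0)\|=1$, satisfying Assumption* 1 *with these constants, for which*

$$\|x^k\|\ge\Gamma_k\qquad\text{for all }k<\lfloor(m-1)/3\rfloor .$$

*Proof.* Put $K=\lfloor(m-1)/3\rfloor$, $g_0=0$, $n=1$, $\eta=\varepsilon$ and $V=\mathbb Rb$. We repeat section 6.2 for indices $k<K$ and levels $\ell\le K$, using the hypothesis in place of Lemma 5.1.

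For $\chi$ take an $N_0$-staircase for which all $v^k$, $k<K$, are flat, where $N_0=\max\{k_0,N(2)\}$. This is possible because $|v^k-1|<\frac14$ for $N_0\le k<K$. Put $N_\ell=\max\{k_0,N(2\alpha_\ell)\}$. The infinite sequences $r_\ell$, $N_\ell$ and $R_\ell$ can then be chosen to depend only on $\nu$, $(d_k)$, $\varepsilon$ and $k_0$.

In Lemma 6.1 retain only the levels $\ell\le K$, and omit updates 5 and 6 for $\ell=K$. Parts a) and b) are unchanged. Part c) still holds at points with $\bar s_K=0$, and indeed $\xi_K^k=0$ for $k<K$.

Lemma 5.3 needs at most $K$ further coordinates, so $1+3K\le m$ coordinates suffice. With a fixed small $\delta$, all constants are independent of $m$. The claim follows with $\Gamma_k=\max\{R_\ell/2:\ell\le k,\ N_\ell\le k\}$, where $\max\emptyset=0$. □

### 7.3 Local bounds on the second derivative

For many nonlinear state equations $f''$ is bounded only on bounded sets. Proposition 2.3 remains valid under this weaker assumption, because its trial points stay bounded by (2.1). For fully invariant methods in $\ell^2$ no rate survives.

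**Corollary 7.3.** *If Assumption* 1 *is weakened by requiring $f''$ to be bounded only on bounded sets, then no fully invariant method attains any unbounded nondecreasing sequence $(d_k)$ on the resulting class.*

*Proof.* Section 5 applies verbatim to the larger class, and Steps 1 and 2 of section 6.2 do not use the convergence of the series. Omit Step 3 and take $R_\ell=2^\ell$ in Step 4. By Lemma 6.1 the map (6.7) belongs to the larger class, and Lemma 5.3 again gives a divergent run. □
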